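# How Often Must a Least-Change Trust Region Method Switch to Direct Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the derivative-free method of Li and Kannan, which interrupts a trust region iteration with direct search. We ask how many switches can replace the assumption of bounded model Hessians in its convergence theory. Models come from Powell's least Frobenius norm update, and we take the worst case over starting data and uniformly poised interpolation sets. The answer is a series test on the switching times $b_1<b_2<\cdots$. If $\sum b_j^{-1/2}=\infty$ and each switch does at least as well as a complete poll, then $\liminf\|\nabla f(x_k)\|=0$ for every $f$ that is bounded below and has a Lipschitz gradient. If the series converges and each switch moves at most a fixed multiple of the radius, there is a run on a strongly convex quartic in two variables whose gradients stay away from zero. We also prove matching complexity bounds. With a complete coordinate poll at every iteration and an initial radius of order at least $\epsilon$, the worst case is $\Theta(\epsilon^{-4})$ iterations.

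## 1 Introduction

Model based methods for derivative-free optimization often use fewer points than are needed to determine a quadratic. Powell [3] removed the remaining freedom by minimizing the Frobenius norm of the change in the model Hessian. Li and Kannan [1] combine a trust region (TR) method of this kind with direct search (DS). Their TR-DS method calls DS after a rejected step, up to a fixed number of times. They prove that the gradients tend to zero, assuming that the model Hessians are bounded [1, Assumption 1(b) and Theorem 4.6].

For several models without memory, good geometry of the interpolation set implies this bound [2, 4]. Chaudhry, Scheinberg and Sun [5] allow Powell's update, but impose the bound as a constraint on the model. When gradients are exact, convergence survives even linear growth of the Hessians [6]. Sharp complexity bounds are known in that setting [7, 8], with examples whose matrices are prescribed rather than generated by an update.

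Earlier examples of non-convergence have other causes. Scheinberg and Toint [9] exploit bad geometry, and Yuan [10] exploits a zero acceptance threshold. Hybrids such as [11, 12] obtain guarantees from a direct search that controls its own step size. In TR-DS, the search inherits its step size from the trust region.

**Motivation.** In the analysis of [1], convergence comes from the models, and the switches only need to do no harm. Yet their purpose is to rescue a stagnating model. This raises two questions. Can least-change models stagnate when their geometry is good? If so, how many switches prevent it?

**Contributions.** We allow any interpolation sets that are $\Lambda$-poised for one fixed $\Lambda$. Let $S_N=\sum_{b_j\le N}b_j^{-1/2}$, where the $b_j$ are the switching times.

- If $S_\infty<\infty$, no switching rule whose moves are $O(\Delta_k)$, where $\Delta_k$ is the radius, guarantees convergence. Failure is possible on every smooth strongly convex function in the plane that has a level curve with $\oint\kappa\,d\|\nabla f\|\ne0$, where $\kappa$ is the curvature (Theorem 5.1).
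- If the two acceptance thresholds differ, there is a failing run in which every step is accepted. The trigger of [1] then never fires, even with an unlimited budget (Corollary 5.2).
- If $S_\infty=\infty$ and every switch does as well as a complete poll, then $\liminf\|\nabla f(x_k)\|=0$ under the usual assumptions on $f$ and no Hessian bound (Theorem 4.2). The associated rate $S_N^{-1/2}$ is sharp (Theorem 5.4).

| Analysis | Model Hessians | Conclusion |
|---|---|---|
| TR-DS [1] | Assumed bounded | Gradients tend to zero |
| Powell-style TR [5] | Constrained to be bounded | $O(\epsilon^{-2})$ iterations |
| TR with exact gradients [6–8] | Growth assumed at most linear | Convergence and complexity bounds |
| This work | Generated by Powell's update on poised sets | Polling guarantees $\liminf\Vert\nabla f(x_k)\Vert=0$ exactly when $S_\infty=\infty$ |

To our knowledge, these are the first examples of non-convergence for the least-change update on uniformly poised sets. The sets are chosen adversarially and renewed at each iteration. The examples therefore limit any theory based on poisedness, but they do not show that the particular exchange rules of [1], NEWUOA or BOBYQA fail.

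Section 2 gives definitions and Section 3 states the algorithm. Section 4 proves the upper bound and constructs stagnating runs. Section 5 derives the examples, and Section 6 concludes.

## 2 Problem setup and basic definitions

We minimize $f:\mathbb R^n\to\mathbb R$ using function values. Norms are Euclidean or spectral unless marked otherwise. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\mathcal B(x,\Delta)$ for a closed ball.

### 2.1 Trust Region Models

A finite set $Y$ is *poised* if it lies in no hyperplane and quadratics can take arbitrary values on it. Given a symmetric matrix $\bar H$, the *least-change model* is the unique quadratic $m$ that agrees with $f$ on $Y$ and minimizes $\|\nabla^2m-\bar H\|_F$. Let $\mathcal N(Y)$ be the space of Hessians of quadratics that vanish on $Y$. An interpolant $m$ is the least-change model exactly when

$$\nabla^2m-\bar H\perp\mathcal N(Y).\tag{1}$$

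**Definition 2.1** (see [2, Chapter 5]). For $y\in Y$, the Lagrange polynomial $\ell_y$ is the least-change interpolant, with $\bar H=0$, of the indicator of $y$. A poised set is *$\Lambda$-poised* in a ball if it lies in the ball and $|\ell_y|\le\Lambda$ there for all $y\in Y$.

The $\ell_y$ reproduce affine functions and are compatible with translations, orthogonal maps and scalings. They solve a nonsingular linear system, so poisedness is an open condition and they depend continuously on $Y$. Central differences show that any quadratic with $|m|\le C$ on $\mathcal B(x,\Delta)$ satisfies

$$\|\nabla m(x)\|\le C/\Delta,\qquad\|\nabla^2m\|\le4C/\Delta^2.\tag{2}$$

### 2.2 Direct Search

A DS phase starts at $z$ with mesh size $\Delta$ and returns a point $z^+$ with $f(z^+)\le f(z)$. We use two further properties, with fixed constants $\vartheta\ge1$ and $c_0\in(0,1]$.

- **(D1) Bounded reach.** $\|z^+-z\|\le\vartheta\Delta$.
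- **(D2) Polling.** $f(z^+)\le f(z+\Delta d)$ for all $d$ in a finite set of unit vectors such that $\max_d d^Tv\ge c_0\|v\|$ for every $v$.

Property (D1) is the bound used in [1, Section 4], and we assume it in the lower bounds. The upper bound uses only (D2). A *complete coordinate poll*, which returns the best of $z$ and the points $z\pm\Delta e_i$, has both properties.

## 3 Algorithm

Fix $0<\eta_0\le\eta_1<1$, $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$, and positive $\mu$, $\epsilon_{\rm low}$, $\Delta_{\max}$. Given $x_1$, $\Delta_1\in(0,\Delta_{\max}]$ and a symmetric $H_0$, iteration $k\ge1$ is as follows.

- **Step 1: Model.** Choose $Y_k\ni x_k$ that is $\Lambda$-poised in $\mathcal B(x_k,\Delta_k)$. Let $m_k$ be the least-change model for $\bar H=H_{k-1}$. Put $g_k=\nabla m_k(x_k)$ and $H_k=\nabla^2m_k$.
- **Step 2: Criticality.** If $\|g_k\|<\min\{\epsilon_{\rm low},\Delta_k/\mu\}$, the iteration is *critical*. Set $z_k=x_k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$, and go to Step 4.
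- **Step 3: TR phase.** Let $s_k$ minimize $m_k(x_k+s)$ over $\|s\|\le\Delta_k$, and compute
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$
If $\rho_k\ge\eta_0$, the step is *accepted* and $z_k=x_k+s_k$. Otherwise $z_k=x_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $\Delta_{k+1}=\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}$. Otherwise $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.
- **Step 4: Switch.** Either set $x_{k+1}=z_k$, or *switch* and obtain $x_{k+1}$ from a DS phase at $z_k$ with mesh size $\Delta_{k+1}$.

This is the scheme of [1] without its stopping test and with three adjustments. We require poisedness at every iteration and leave the choice of points open. We count each criticality reduction as an iteration. Finally, we allow any trigger in Step 4.

A *schedule* is a finite or infinite increasing sequence $b=(b_j)$ of positive integers, and $S_N(b)=\sum_{b_j\le N}b_j^{-1/2}$. A run *respects* $b$ if it has at most as many switches as $b$ has terms, and its $j$th switch occurs no earlier than iteration $b_j$. A cap of $T$ switches corresponds to $b=(1,\dots,T)$.

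### 3.1 Conditioning and Interpolation

**Assumption 1.** The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

The next lemma combines Powell's projection argument [3] with the standard interpolation estimates of [2, Chapter 5].

**Lemma 3.1.** Under Assumption 1, there is $K=K(n,\Lambda,L,\|H_0\|)$ such that
$$\|H_k\|\le K\sqrt k,\qquad\|g_k-\nabla f(x_k)\|\le K\sqrt k\,\Delta_k,\qquad|m_k-f|\le K\sqrt k\,\Delta_k^2\ \text{ on }\mathcal B(x_k,\Delta_k).$$

*Proof.* Let $l$ be the affine Taylor polynomial of $f$ at $x_k$. The interpolating Hessian of least norm is $\hat H=\sum_y(f-l)(y)\nabla^2\ell_y$, and (2) gives $\|\hat H\|\le2|Y_k|L\Lambda$. By (1), $\hat H\perp\mathcal N(Y_k)$, and $H_k-\hat H$ is the projection of $H_{k-1}$ onto $\mathcal N(Y_k)$. Hence $\|H_k\|_F^2\le\|\hat H\|_F^2+\|H_{k-1}\|_F^2$, which gives the first bound.

The affine function $y\mapsto(g_k-\nabla f(x_k))^T(y-x_k)$ has modulus at most $\frac12(L+\|H_k\|)\Delta_k^2$ on $Y_k$. Its Lagrange expansion bounds it on the ball by $|Y_k|\Lambda$ times this number. The other two bounds follow. ∎

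## 4 Convergence analysis

### 4.1 Frequent Switches

In this subsection, positive constants may depend on the parameters and on $n,\Lambda,L,c_0,\|H_0\|$ and $f(x_1)-\inf f$. We use the Cauchy decrease bound

$$m_k(x_k)-m_k(x_k+s_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}.\tag{3}$$

**Lemma 4.1.** Suppose Assumption 1 holds and $\|\nabla f(x_k)\|\ge\epsilon$ for $k\le N$. Then $\Delta_k\ge c\min\{\epsilon,\Delta_1\}/\sqrt k$ for $k\le N$.

*Proof.* Let $c_1=\min\{\mu/2,(1-\eta_1)/(4K)\}$ and suppose $\Delta_k\le c_1\epsilon/\sqrt k$. Lemma 3.1 gives $\|g_k\|\ge\epsilon/2$, so the iteration is not critical. By (3), the predicted decrease is at least $\epsilon\Delta_k/4$. Thus $|\rho_k-1|\le4K\sqrt k\,\Delta_k/\epsilon\le1-\eta_1$, and the radius does not decrease. By induction, $\Delta_k\ge\min\{\Delta_1,\gamma_{\rm dec}c_1\epsilon\}/\sqrt k$. ∎

**Theorem 4.2.** Suppose Assumption 1 and (D2) hold, and let $b$ list the iterations at which the run switches. If $0<\epsilon\le1$ and $\|\nabla f(x_k)\|\ge\epsilon$ for all $k\le N$, then
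$$S_N(b)\le\frac{C}{\epsilon\min\{\epsilon,\Delta_1\}}.$$
In particular, $S_\infty(b)=\infty$ implies $\liminf\|\nabla f(x_k)\|=0$.

*Proof.* All indices below are at most $N$. Put $\delta=c_0\epsilon/(2L\gamma_{\rm inc})$ and $\delta'=\gamma_{\rm dec}\delta/\gamma_{\rm inc}$.

*Switches with $\Delta_k\le\delta$.* Here $\|\nabla f(z_k)\|\ge\epsilon/2$ and $\Delta_{k+1}\le c_0\epsilon/(2L)$. The usual polling estimate [13] gives
$$f(z_k)-f(x_{k+1})\ge\tfrac12c_0\epsilon\Delta_{k+1}-\tfrac12L\Delta_{k+1}^2\ge\tfrac14c_0\gamma_{\rm dec}\epsilon\Delta_k.$$
The total decrease is bounded. By Lemma 4.1, these switches contribute at most $C/(\epsilon\min\{\epsilon,\Delta_1\})$ to $S_N(b)$.

*Iterations with $\Delta_k>\delta$.* Let $\mathcal S'$ be the set of successful iterations with $\Delta_k>\delta'$. These have $\|g_k\|\ge\min\{\epsilon_{\rm low},\delta'/\mu\}\ge c\epsilon$. By (3) and Lemma 3.1, each decreases $f$ by at least $c\epsilon^2/\sqrt k$. Hence $\sum_{k\in\mathcal S'}k^{-1/2}\le C\epsilon^{-2}$.

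Let $\Pi_k=\max\{0,\log(\Delta_k/(\gamma_{\rm dec}\delta))\}$. This quantity increases only at iterations in $\mathcal S'$, and then by at most $\log\gamma_{\rm inc}$. It falls by $\log(1/\gamma_{\rm dec})$ whenever $\Delta_k>\delta$ and the iteration is not successful. Therefore, for each $i\le N$,
$$\#\{k\le i:\Delta_k>\delta\}\le C\Pi_1+C\,\#\{k\le i:k\in\mathcal S'\}.$$
Since $\Pi_1\le C/\epsilon$, summation by parts with the decreasing weights $k^{-1/2}$ gives $\sum_{\Delta_k>\delta}k^{-1/2}\le C\epsilon^{-2}$. This proves the bound.

Finally, suppose the gradients stay above some $\epsilon>0$ from some iteration on. Restart the numbering there, which only increases the weights. The bound then gives $S_\infty(b)<\infty$. ∎

### 4.2 Assumptions for the Lower Bounds

From now on $n=2$ and (D1) holds.

The construction rests on a simple observation. A linear function with slope $a$ agrees with a parabolic valley of curvature $M$ on two parallel lines at distance $2a/M$. Five points on these lines can be well poised, yet they cannot distinguish the two functions. We make the floor of the valley follow a level curve of $f$. As the valley turns, the update can increase $M$ like $\sqrt k$. Each step then decreases $f$ by $O(M^{-3})$, which is summable, and each switch decreases it by $O(M^{-1})$.

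Fix one of the two quarter turns $v\mapsto v^\perp$, and measure signed angles $\angle$ in its direction. Where $\nabla f\ne0$, put
$$a=\|\nabla f\|,\quad\nu=\nabla f/a,\quad\tau=\nu^\perp,\quad A=\nabla^2f,\quad A_{\nu\tau}=\nu^TA\tau,\quad\omega=A\tau/a,\quad\kappa=\omega^T\tau.$$
The vector $\omega$ is the gradient of the angle of $\nu$, and $\kappa$ is the curvature of the level curve.

**Assumption 2.** There are $U\subset\mathbb R^2$, constants $r_0,\beta>0$ and a function $W$ with the following properties.

- (a) On the $r_0$-neighborhood of $U$, the function $f$ is $C^3$ with bounded derivatives of orders one to three, and $0<a_-\le a\le a_+$. On the same set, $W$ is $C^2$ and bounded together with its first two derivatives.
- (b) On $U$, we have $(2A_{\nu\tau}\omega-\nabla W)^T\tau\ge\beta$.

Let $\bar\kappa\ge1$ bound $\|\omega\|$ and let $\bar A$ bound $\|A\|$ on that neighborhood. Define
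$$\sigma=\min\Big\{1,\frac{\beta}{2\bar\kappa^2}\Big\},\qquad D=\frac{2a_+(2a_++3)}{a_-},\qquad D'=\frac{3\gamma_{\rm inc}D}{\gamma_{\rm dec}},$$
$$G=\max\Big\{\frac{2D'}{\mu\sigma^2},\frac{2+2\bar\kappa}{\sigma}\Big\},\qquad B=\bar A+2G+2\bar\kappa\big(1+(1+\vartheta\gamma_{\rm inc})D'\big).$$
Fix $\rho^-\in(0,\eta_1)$, taking $\rho^->\eta_0$ if $\eta_0<\eta_1$.

In the next two results, all constants and the meaning of "large" depend only on the parameters and the bounds in Assumption 2. We call $(x,\Delta,\bar H)$ an *$M$-state* if, for some unit vector $\bar u$,
$$x\in U,\qquad D\le M\Delta\le D',\qquad\bar H=M\bar u\bar u^T+\lambda I,\qquad|\lambda|\le B,\qquad|\angle(\bar u,\nu(x))|\le B/M.$$

### 4.3 Stagnating Runs

**Lemma 4.3 (One iteration).** Under Assumption 2, there is $\Lambda$ with the following property. Let $(x,\Delta,\bar H)$ be an $M$-state with $M$ large, let $\rho\in\{\rho^-,1\}$, and put $h=\sigma/M$. Then there is a five-point set $Y\ni x$ that is $\Lambda$-poised in $\mathcal B(x,\Delta)$ and has $f>f(x)$ on $Y\setminus\{x\}$. Its least-change model has Hessian $H=M'uu^T+h^2I$ with $\|u\|=1$, and:

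1. The model gradient satisfies $\mu\|g\|\ge\Delta$. The subproblem has a unique solution $s=h\tau+O(M^{-2})$. This step decreases $f$ by $O(M^{-3})$ and has ratio $\rho+O(M^{-1})$.
2. The angle $\alpha=\angle(\nu,u)$ equals $(\kappa/2-G)h+O(M^{-2})$.
3. With $\varphi=\angle(\bar u,u)$,
$$M'-M=\lambda+2A_{\nu\tau}\varphi-M\varphi^2+O(|\lambda|M^{-1}+M^{-2}).$$

All derivatives of $f$ here are evaluated at $x$.

*Proof.* We first choose the step, then a family of models, and then a set on which each model interpolates $f$. Finally we select a member of the family that satisfies (1).

*The step.* Taylor's theorem gives
$$f(x+h\tau+\zeta\nu)-f(x)=a\zeta+\tfrac12a\kappa h^2+O(h|\zeta|+\zeta^2+h^3).$$
By the intermediate value theorem, there is $\zeta=-\kappa h^2/2+O(h^3)$ such that $s=h\tau+\zeta\nu$ satisfies
$$f(x)-f(x+s)=\tfrac12\rho\sigma G^2h^3.\tag{4}$$
Similarly, the equation $\zeta\cos\alpha+h\sin\alpha=-Gh^2$ has a solution $\alpha$ as in item 2. Put $u=\nu\cos\alpha+\tau\sin\alpha$. Then $u^Ts=-Gh^2$ and $\varphi=O(M^{-1})$.

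*The models.* For $d\in[\lambda-1,\lambda+1]$, put $M'=M+d$ and $H=M'uu^T+h^2I$, and define
$$g=-Hs=M'Gh^2u-h^2s,\qquad m(x+v)=f(x)+g^Tv+\tfrac12v^THv.$$
We have $g=O(M^{-1})$ and $\|g\|\ge u^Tg\ge\sigma^2G/(2M)\ge\Delta/\mu$. Since $H\succ0$ and $\|s\|\le2/M<\Delta$, the step $s$ is the unique solution of the subproblem. Its predicted decrease is
$$\tfrac12s^THs=\tfrac12\sigma G^2h^3\big(1+O(M^{-1})\big).$$
Together with (4), this proves item 1 for every $d$.

*The sets.* Write $y(\xi,t)=x+(\xi u+tu^\perp)/M$ and $e(\xi,t)=M(m-f)(y(\xi,t))$. Uniformly for $|\xi|\le3a_+$ and $|t|\le2$,
$$e=\tfrac12\xi^2-a\xi+O(M^{-1}),\qquad\partial_\xi e=\xi-a+O(M^{-1}).$$
Thus $e(\cdot,t)$ has exactly one zero $\xi^-(t)$ in $[-a/2,a/2]$ and exactly one zero $\xi^+(t)$ in $[3a/2,5a/2]$. Both depend continuously on $d$. They satisfy $\xi^-=O(M^{-1})$, $\xi^+=2a+O(M^{-1})$ and $\xi^-(0)=0$. Define
$$Y=\{y(\xi^-(t),t):t=0,-1,-2\}\cup\{y(\xi^+(t),t):t=0,-1\}.$$
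Then $x\in Y$, we have $m=f$ on $Y$, and
$$Y\subset\mathcal B\big(x,(2a_++3)/M\big)\subset\mathcal B(x,\Delta).\tag{5}$$

In the coordinates $(\xi,t)$, the set $Y$ is within $O(M^{-1})$ of
$$\{(0,0),(0,-1),(0,-2),(2a,0),(2a,-1)\}.$$
A quadratic that vanishes at the first three points is divisible by $\xi$. If it vanishes at all five, it is a multiple of $\xi(\xi-2a)$. The five interpolation conditions are therefore independent, and this configuration is poised. In these coordinates the trust region has radius at most $D'$. Continuity and the compactness of $[a_-,a_+]$ now give a uniform $\Lambda$.

At the two points with $\xi=\xi^+$, we have $M(f(y)-f(x))=2a^2+O(M^{-1})>0$. At the points with $\xi=\xi^-(t)$ and $t\in\{-1,-2\}$, we have $m(y)-f(x)=O(M^{-3})$, while
$$M(f(y)-f(x))=a(\xi-t\alpha)+\frac{a\kappa t^2}{2M}+O(M^{-2}).$$
Since $m(y)=f(y)$, the choice of $G$ gives
$$M\xi=|t|\sigma(G-\kappa/2)-\kappa t^2/2+O(M^{-1})\ge1.$$
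Hence $f(y)-f(x)\ge g^T(y-x)\ge M'Gh^2M^{-2}-O(M^{-4})>0$.

*The least-change condition.* Let $T$ be the quadratic Taylor polynomial of $f$ at $x$, and put $R=\sum_y(f-T)(y)\nabla^2\ell_y$. By (2), $R=O(M^{-1})$, and $R$ is continuous in $d$. The quadratic $m-T-\sum_y(f-T)(y)\ell_y$ vanishes on $Y$. Its Hessian $H-A-R$ is nonzero, so it spans the one-dimensional space $\mathcal N(Y)$. Condition (1) is therefore the scalar equation
$$\Phi(d):=\langle H-\bar H,\;M'uu^T-A+h^2I-R\rangle=0.$$
We have $H-\bar H=d\,uu^T+M(uu^T-\bar u\bar u^T)+(h^2-\lambda)I=O(1)$. Also $u-\bar u=\varphi\tau+O(M^{-2})$ and $u+\bar u=2\nu+O(M^{-1})$. Consequently,
$$\begin{aligned}
\langle H-\bar H,uu^T\rangle&=d-\lambda+M\sin^2\varphi+h^2,\\
\langle H-\bar H,A\rangle&=2MA_{\nu\tau}\varphi+O(|d|+|\lambda|+M^{-1}),\\
\langle H-\bar H,h^2I-R\rangle&=O(M^{-1}).
\end{aligned}$$
It follows that
$$\Phi(d)/M'=d-\lambda-2A_{\nu\tau}\varphi+M\varphi^2+O\big((|d|+|\lambda|)M^{-1}+M^{-2}\big).\tag{6}$$
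The right side is $d-\lambda+O(M^{-1})$. So the continuous function $\Phi$ changes sign on $[\lambda-1,\lambda+1]$ and has a zero $d=\lambda+O(M^{-1})$. Substituting this zero into (6) proves item 3. ∎

Call a switch at iteration $k$ *neutral* if $x_{k+1}-z_k$ is orthogonal to both $\omega(x_k)$ and $\nabla W(x_k)$. Let $n_k$ count the switches in iterations $1,\dots,k$ that are not neutral.

**Proposition 4.4 (Long runs).** Under Assumption 2, there are $\theta,c,C>0$ with the following property. Start from an $M_0$-state $(x_1,\Delta_1,H_0)$ with $M_0$ large. There is a rule that chooses each $Y_k$ from the past of the run and has this guarantee. If $x_1,\dots,x_N\in U$ and $n_k\le\theta(k+M_0^2)$ for all $k<N$, then the first $N$ iterations are as in Lemma 4.3,
$$c(M_0^2+k)\le\|H_k\|^2\le C(M_0^2+k)\qquad(k\le N),$$
and
$$f(x_1)-f(x_{N+1})\le\frac C{M_0}+C\sum_{\text{switches }k\le N}(M_0^2+k)^{-1/2}.\tag{7}$$

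*Proof.* At iteration $k$, apply Lemma 4.3 with $M=M_{k-1}$, and denote the resulting quantities by $M_k=M'$, $u_k$, $\alpha_k$ and $h_k$. Put $\pi_k=M_{k-1}\Delta_k$. Choose $\rho=1$ if $\pi_k<2D/\gamma_{\rm dec}$, and $\rho=\rho^-$ otherwise. We show by induction that the lemma remains applicable and that $M_k\ge M_0/2$.

*The state is preserved.* Item 3 gives $M_k=M_{k-1}+O(1)$. The cap $\Delta_{\max}$ is inactive for large $M_0$. Hence $\pi_{k+1}=\gamma\pi_k(1+O(M_0^{-1}))$, where $\gamma=\gamma_{\rm inc}$ for the first choice of $\rho$ and $\gamma=\gamma_{\rm dec}$ for the second. In both cases $\pi_{k+1}\in[D,D']$. In the second case $\pi_{k+1}\le\frac12(1+\gamma_{\rm dec})\pi_k$. So there is a constant $N_0$ such that any $N_0$ consecutive iterations include a successful one.

Next, (D1) gives $\|x_{k+1}-x_k\|\le(1+\vartheta\gamma_{\rm inc})D'/M_{k-1}$. Item 2 gives $|\alpha_k|\le(G+\bar\kappa)/M_{k-1}$. Since $M_k\le2M_{k-1}$, we obtain $|\angle(u_k,\nu(x_{k+1}))|\le B/M_k$. Thus, if $x_{k+1}\in U$, the next triple is an $M_k$-state with $\lambda=h_k^2$.

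*The Hessians grow.* Write $M=M_k$ and $v=x_{k+1}-x_k=O(M^{-1})$, and evaluate all derivatives at $x_k$. Since $\kappa$ has a bounded gradient and $h_{k+1}-h_k=O(M^{-2})$, item 2 gives $\alpha_{k+1}-\alpha_k=O(M^{-2})$. Hence $\angle(u_k,u_{k+1})=\omega^Tv+O(M^{-2})$, and item 3 gives
$$M_{k+1}-M_k=2A_{\nu\tau}\,\omega^Tv-M(\omega^Tv)^2+O(M^{-2}).$$
Put $V_k=M_k-W(x_k)$. Since $V_{k+1}+V_k=2M+O(1)$,
$$V_{k+1}^2-V_k^2=2M(2A_{\nu\tau}\omega-\nabla W)^Tv-2M^2(\omega^Tv)^2+O(M^{-1}).\tag{8}$$
The right side always has modulus at most a constant $C_1$. A neutral switch does not affect its first two terms. For an iteration with a neutral switch or no switch, there are two cases.

- If the step is accepted, we may replace $v$ by $s_k=\sigma\tau/M+O(M^{-2})$. By Assumption 2(b), the right side of (8) is at least $2\sigma\beta-2\sigma^2\bar\kappa^2-O(M^{-1})\ge\sigma\beta-O(M^{-1})$.
- If the step is rejected, the right side of (8) is $O(M^{-1})$.

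Summing, and using the induction hypothesis for the earlier indices, we obtain
$$V_k^2\ge V_1^2+\sigma\beta\Big\lfloor\frac{k-1}{N_0}\Big\rfloor-(\sigma\beta+C_1)n_{k-1}-O(k/M_0).$$
Take $\theta=\min\{1/4,\sigma\beta/(2N_0)\}/(\sigma\beta+C_1)$. Since $V_1=M_0+O(1)$, for large $M_0$ we have
$$V_k^2\ge\frac{M_0^2}2+\frac{\sigma\beta k}{4N_0}.$$
Because $M_k>0$ and $M_k=V_k+O(1)$, it follows that $M_k^2\ge M_0^2/4+\sigma\beta k/(8N_0)$. This closes the induction and gives the lower bound on $\|H_k\|$. The upper bound follows because (8) is bounded.

*The decrease is small.* Step 3 decreases $f$ by $O(M_{k-1}^{-3})$. By (D1), a switch decreases it by $O(M_{k-1}^{-1})$. Since $\sum_{k\ge1}(M_0^2+k)^{-3/2}\le2/M_0$, we obtain (7). ∎

## 5 Examples and lower bounds

### 5.1 Strongly Convex Functions

For a regular closed level curve $\Gamma$, traversed in the direction $\tau$, define
$$I(\Gamma)=\oint_\Gamma\kappa\,d\|\nabla f\|.$$
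Since $\nabla a=A\nu$, this is the integral of $\kappa A_{\nu\tau}$ with respect to arc length.

**Theorem 5.1.** Let $f\in C^\infty(\mathbb R^2)$ be strongly convex, with a level curve $\Gamma$ such that $I(\Gamma)\ne0$. For any algorithm parameters, there is $\Lambda$ with the following property. For every schedule with $S_\infty(b)<\infty$ and every $x_1\in\Gamma$, there are $\Delta_1$, $H_0$ and a rule for choosing five-point sets $Y_k$ such that every run that respects $b$ and satisfies (D1) has
$$\inf_k\|\nabla f(x_k)\|>0.$$
In these runs no iteration is critical, $x_k$ is the best point of $Y_k$, every $m_k$ is strictly convex, and $\|H_k\|=\Theta(\sqrt k)$.

*Proof.* Reversing the quarter turn changes the sign of $I(\Gamma)$, so we may assume $I(\Gamma)>0$. Let $2\beta$ be the mean of $2\kappa A_{\nu\tau}$ on $\Gamma$. Then $2\kappa A_{\nu\tau}-2\beta$ has a smooth primitive $W$ on $\Gamma$, which we extend smoothly to the plane. The left side of Assumption 2(b) equals $2\beta$ on $\Gamma$. By compactness, Assumption 2 holds on
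$$U=\{x:f(x_1)-\delta\le f(x)\le f(x_1)\}$$
for small $\delta>0$. Take $H_0=M_0\nu(x_1)\nu(x_1)^T$ and $\Delta_1=D/M_0$.

The first $k$ iterations contain at most $S_\infty(b)\sqrt k$ switches. This is at most $\theta(k+M_0^2)$ once $M_0\ge S_\infty(b)/(2\theta)$. The right side of (7) is at most
$$C/M_0+C\sum_j(M_0^2+b_j)^{-1/2},$$
which tends to zero as $M_0\to\infty$ by dominated convergence. Choose $M_0$ so large that it is below $\delta$. By Proposition 4.4 and induction, all iterates lie in $U$, where $\|\nabla f\|\ge a_-$. The other claims follow from Lemma 4.3 and Proposition 4.4. ∎

The rule uses only the past, so the theorem also covers randomized triggers and randomized searches.

**An explicit function.** In coordinates $(p,q)$, let $Q=p^2+2q^2$ and
$$f_*(p,q)=(Q-1)(2Q+4+pq)=2Q^2+2Q-4+pq(Q-1).\tag{9}$$
The Hessian of $2Q^2+2Q$ is at least $(8Q+4)I$. The Hessian of $pq(Q-1)$ has diagonal entries $6pq$ and $12pq$, and off-diagonal entry $3Q-1$. Since $12|pq|\le5Q$, its norm is at most $8Q+1$. Hence $\nabla^2f_*\succeq3I$.

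The zero level curve $\Gamma$ is the ellipse $(p,q)=(\cos t,\sin t/\sqrt2)$. On it, put $P=\|\nabla Q\|=2\sqrt{1+\sin^2t}$. Then $\kappa=16P^{-3}$ and $a=(6+pq)P$, so
$$I(\Gamma)=-\oint a\,d\kappa=48\oint(6+pq)P^{-3}\,dP=96\sqrt2\int_0^{2\pi}\frac{\sin^2t\,\cos^2t}{P^4}\,dt>0.$$
Thus Theorem 5.1 applies to $f_*$.

The runs stay in a bounded set, so we may cut $f_*$ off far away to make it satisfy Assumption 1. For switches with properties (D1) and (D2), the condition $S_\infty(b)=\infty$ in Theorem 4.2 is therefore necessary as well as sufficient.

**Corollary 5.2.** Suppose (D1) holds and switches are triggered by $\rho_k<\eta_0$, as in [1]. For any finite cap on their number, there is a run on $f_*$ with uniformly poised sets whose gradients stay away from zero. If $\eta_0<\eta_1$, there is such a run that accepts every step, and hence never switches even without a cap.

*Proof.* Apply Theorem 5.1 with a finite schedule. For the second claim, use the empty schedule. Every ratio is within $O(M_0^{-1})$ of $1$ or $\rho^-$, so it exceeds $\eta_0$. ∎

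These runs do not contradict [1, Theorem 4.6], since their Hessians are unbounded. They show that poisedness cannot replace that hypothesis. They also show that poisedness does not make least-change models fully linear with uniform constants, because a gradient error of $O(\Delta_k)$ throughout each trust region would bound $H_k$.

The large initial matrix can be avoided by modifying the objective.

**Proposition 5.3.** Let $S_\infty(b)<\infty$. Precede the run by an iteration $0$ that uses $\bar H=0$ and the standard set $Y_0=\{x_0,x_0\pm\Delta_0e_1,x_0\pm\Delta_0e_2\}$, and that may also switch. There are a strongly convex $f\in C^\infty(\mathbb R^2)$, a start $(x_0,\Delta_0)$ and a rule for choosing uniformly poised sets such that $\inf_k\|\nabla f(x_k)\|>0$ whenever (D1) holds and the later switches respect $b$.

*Proof.* Use the set $U$ and the constants obtained for $f_*$ and $\Gamma$. Take $x_0=(1,0)$, where $\nu=e_1$. For large $M_0$, put $\Delta_0=2D/(\gamma_{\rm dec}M_0)$ and $t_0=a_-\Delta_0/2$. Let $f=f_*+\psi\circ f_*$, where $\psi$ is smooth, convex and nondecreasing, and vanishes exactly on $(-\infty,t_0]$. Then $f$ is strongly convex and orders points in the same way as $f_*$.

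The only point of $Y_0$ with $f_*>t_0$ is $x_0+\Delta_0e_1$. By (1), $H_0$ is the diagonal matrix of central second differences. Its second entry $\lambda$ satisfies $|\lambda|\le\bar A$. Scale $\psi$ so that its first entry is $M_0+\lambda$.

Whatever happens at iteration $0$, we have
$$f_*(x_1)\le0,\qquad\|x_1-x_0\|\le(1+\vartheta\gamma_{\rm inc})\Delta_0,\qquad M_0\Delta_1\in[D,D'].$$
So $(x_1,\Delta_1,H_0)$ is an $M_0$-state for $f_*$, with $f_*(x_1)=O(M_0^{-1})$. Continue as in Theorem 5.1. By (5) and $M_k\ge M_0/2$, all later interpolation points, trial points and iterates satisfy $f_*\le2a_+(2a_++3)/M_0<t_0$. Near these points $f=f_*$, so this is also a run on $f$. ∎

### 5.2 Matching Complexity Bounds

**Theorem 5.4.** For any algorithm parameters, there are $\Lambda,L,c,c',\theta>0$ and a matrix $H_0$ with the following property. For every schedule $b$ and every $N$, there are a number $\epsilon\in[c(1+S_N(b))^{-1/2},1]$, a function $f\in C^\infty(\mathbb R^2)$ with $L$-Lipschitz gradient and $f(0)-\inf f\le1$, and a rule for choosing the sets, such that
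$$\|\nabla f(x_k)\|\ge\epsilon\qquad(k\le N).$$
This holds for every run from $x_1=0$, $\Delta_1=c'\epsilon$ that respects $b$, provided that either

1. every switch is a complete coordinate poll, or
2. every switch satisfies (D1), and $b_j\ge j/\theta$ for all $j$.

*Proof.* Let $F(p,q)=q+w(p)$, where $w(p)=(2p+\sin p)/4$. Then $w'\in[1/4,3/4]$ and $a\in[1,5/4]$. With $\tau=(1,-w')/a$, we have
$$\omega=\frac{w''}{a^2}e_1,\qquad2A_{\nu\tau}\omega=\chi(p)e_1,\qquad\chi=\frac{2w'(w'')^2}{a^4}.$$
The periodic function $\chi$ has positive mean $\bar\chi$. Let $W=W(p)$ be a periodic primitive of $\chi-\bar\chi$. Assumption 2 then holds on any set $U$, with $r_0=1/2$ and $\beta=4\bar\chi/5$. Fix $\theta$, $C$ and a large $M_0\ge1$ from Proposition 4.4. Start at $0$ with radius $D/M_0$ and $H_0=M_0\nu(0)\nu(0)^T$.

Put $E=C(1+S_N(b))$ and $U=\{F\ge-E\}$. Fix a smooth nondecreasing function $\psi_0$ with $\psi_0(t)=t$ for $t\ge0$ and $\psi_0(t)=-1$ for $t\le-2$. Define
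$$\tilde f=\psi_0(F+E+1)-E-1.$$
This function equals $F$ on the $r_0$-neighborhood of $U$, and $U=\{\tilde f\ge-E\}$. Its infimum is $-E-2$, and its Hessian is bounded by an absolute constant $L$.

Apply Proposition 4.4 to $\tilde f$. In case 1, each poll moves along $-e_2$, because $|w'|<1$. Every switch is then neutral, so $n_k=0$. In case 2, $n_k\le\theta k$. In both cases, (7) and induction show that $x_k\in U$ for $k\le N$. Hence $\|\nabla\tilde f(x_k)\|\ge1$ for these $k$.

Finally, put $\epsilon=(E+2)^{-1/2}$ and $f(x)=\epsilon^2\tilde f(x/\epsilon)$. Scale all points and radii by $\epsilon$, so that $c'=D/M_0$. Gradients scale by $\epsilon$. Hessians, ratios, poisedness, (D1) and the inequalities $\Delta_k\le\mu\|g_k\|$ are unchanged, and the cap $\Delta_{\max}$ remains inactive. This gives the required runs. ∎

For example, suppose a complete coordinate poll is made exactly at the iterations $b_j=\lceil j^r\rceil$. Take the constants of Theorem 5.4, and allow any initial radius $\Delta_1\in[c'\epsilon,\Delta_{\max}]$. Theorems 4.2 and 5.4 give the worst-case number of iterations needed to reach $\|\nabla f\|<\epsilon$, as $\epsilon\to0$.

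| Schedule | $S_N(b)$ | Worst-case iterations |
|---|---|---|
| $r=1$ | $\Theta(\sqrt N)$ | $\Theta(\epsilon^{-4})$ |
| $1<r<2$ | $\Theta(N^{1/r-1/2})$ | $\Theta(\epsilon^{-4r/(2-r)})$ |
| $r=2$ | $\Theta(\log N)$ | $\exp(\Theta(\epsilon^{-2}))$ |
| $r>2$ | $\Theta(1)$ | Unbounded |

## 6 Conclusion and future research

With least-change models on arbitrary uniformly poised sets, the Hessian assumption of TR-DS cannot be dropped for any finite switching budget. When $\eta_0<\eta_1$, an unlimited budget does not help either, as long as only rejected steps trigger a switch. Scheduled complete polls guarantee $\liminf\|\nabla f(x_k)\|=0$ exactly when $\sum b_j^{-1/2}$ diverges. Polling at the perfect squares is enough, while polling at times $\lceil j^r\rceil$ with $r>2$ is not.

We have not determined whether a specific rule that exchanges one point per iteration can stagnate in this way. It also remains to decide whether failure is possible on a smooth strongly convex function with $I(\Gamma)=0$ on every level curve, such as a radial function.
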